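# An Active Set-type Newton Method for Constrained Nonlinear Systems with Nonisolated Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe an active set-type Newton method for continuously differentiable systems of equations with box constraints. Its iterates are feasible, and its only subproblem is at most one square linear system of reduced dimension per iteration. Suppose that an accumulation point is a solution near which the residual provides a Lipschitzian error bound on the box. We prove that the whole sequence then converges Q-superlinearly, and Q-quadratically if the Jacobian is locally Lipschitzian. The solution need not be isolated, and no rank or strict complementarity condition is used. For a locally Lipschitzian Jacobian we prove two further results. First, a residual of size $\varepsilon$ is reached in $\log_2\log_2(1/\varepsilon)+O(1)$ iterations, uniformly over all feasible starting points near such a solution. Second, the asymptotic rate remains Q-quadratic under a Hölderian error bound with any exponent larger than $1/2$.

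**Key Words.** Constrained equations, nonisolated solutions, error bound, active set identification, Newton's method, quadratic convergence.

## 1 Introduction

This paper is concerned with the system

$$F(x)=0,\qquad x\in[l,u]. \tag{1}$$

The box $[l,u]\subseteq\mathbb R^n$ has bounds $-\infty\le l_i<u_i\le+\infty$, and $F$ is a continuously differentiable map from an open neighbourhood of the box into $\mathbb R^m$. We allow $m\ne n$ and denote the solution set by $S$.

For $m=n$, Kanzow [13] proposed a feasible active set-type Newton method which solves one reduced linear system per iteration. His main result [13, Theorem 3.13] gives Q-superlinear convergence, and Q-quadratic convergence for a locally Lipschitzian Jacobian. It assumes that an accumulation point $x^*$ is a solution at which $F'(x^*)$ is nonsingular, together with all its principal submatrices that contain the inactive indices. We want to keep these conclusions and this cost per iteration when only the constrained error bound

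$$\operatorname{dist}(x,S)\le\kappa\|F(x)\|^\alpha\qquad\text{for all }x\in[l,u]\text{ near }x^* \tag{2}$$

is available. The principal case is $\alpha=1$. There are three reasons for doing so:

1. Slack variables, redundant equations and nonunique multipliers lead to systems which are not square or have nonisolated solutions. Such systems often satisfy (2).

2. The known methods that converge fast under (2) alone solve an inequality constrained subproblem in each iteration.

3. Near a nonisolated solution, the active set can vary from one solution to the next, and (2) need not be inherited by the faces of the box. It is therefore not evident that an active set strategy can succeed at all.

Let us review the closest results, beginning with $\alpha=1$ and a locally Lipschitzian Jacobian; a survey is given in [10]. The constrained Levenberg–Marquardt method of Kanzow, Yamashita and Fukushima [14] and the LP-Newton method of Facchinei, Fischer and Herrich [8] converge quadratically under (2). Each of their steps requires a quadratic or a linear program, respectively.

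The projected Levenberg–Marquardt method of [14] needs just one linear system per step; see also [11]. Its fast convergence, however, rests on the validity of (2) at infeasible points as well. This forces every zero of $F$ near $x^*$ to be feasible. Under weaker conditions, Behling et al. [5, 4] obtain R-linear convergence.

Two other related methods use only linear systems. Zeng's rank-$r$ Newton iteration [17] converges quadratically to semiregular nonisolated zeros of unconstrained systems when the rank is given. The method of Charisopoulos and Davis [7] solves up to $n$ linear systems per step and needs a uniform semismoothness condition along the solution set.

Superlinear convergence under Hölderian error bounds, $\alpha<1$, is studied in [1] for unconstrained equations, in [12, 3] for methods with constrained subproblems, and by Lee and Wright [15] for generalized equations. If the Jacobian is Hölder continuous with exponent $p$, the orders established in [1, 15] are at most $\alpha(1+p)$. For $\alpha=1$, the paper [15] also covers uniformly continuous Jacobians, provided that its damping parameter decays slowly enough.

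Our method is a modification of the one in [13]. We prove the following about it.

- Let an accumulation point be a solution satisfying (2) with $\alpha=1$. Then all the conclusions of [13, Theorem 3.13] hold, and the active set of the limit is identified. Continuity of $F'$ suffices for the Q-superlinear rate (Theorem 3.10).
- The same is true for $\alpha<1$ if $F'$ is locally Hölder continuous with exponent $p$ and $\alpha(1+p)>1$. The asymptotic Q-order is then at least $1+p$, whatever the value of $\alpha$ (Theorem 3.10).
- For $\alpha=1$, the number of iterations in which the fast rate fails is bounded uniformly over all feasible starting points near $x^*$. This error bound is also necessary for the method to reach a solution from all these points with a uniformly bounded number of gradient steps (Theorem 3.11).

The algorithm is not given $\kappa$, $\alpha$, $p$ or any rank. To our knowledge, it is the first method with one linear system per iteration, and no other subproblem, that is shown to converge superlinearly under the Lipschitzian constrained error bound alone.

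The method fixes the variables whose distances to the bounds lie below a gap in the list of all these distances. It then selects a square subsystem by Gaussian elimination and applies Newton's method to it for as long as the full residual decreases sufficiently. After a failure, it takes one projected gradient step and chooses a new subsystem. The key observation for $\alpha=1$ is that a failure can occur only when the residual is comparable to one of $2n+1$ fixed numbers. A geometrically decreasing residual passes each of these numbers in a bounded number of steps.

Several ingredients are borrowed. The combination of reduced Newton steps with projected gradient steps is that of [13], and residual-based estimates of the active set go back to [9]. Separating variables at gaps in their magnitudes, and counting the resulting events, is in the spirit of Vavasis and Ye [16]. Rank truncation is used in [17]. A linearly convergent fallback, combined with a test of the step length against a multiple of the residual, appears in [7].

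Section 2 states and explains the algorithm. Section 3 contains the convergence analysis, and Section 4 discusses the limits of the results.

Notation: We use the Euclidean norm and the associated matrix norm. Index sets as subscripts select subvectors and submatrices, and a dot selects all rows or all columns. The empty matrix is regarded as nonsingular with determinant $1$, and a maximum over the empty set is $0$. We write $y_+$ for the projection of $y$ onto $[l,u]$. For feasible $x$, we put

$$g_i(x):=\min\{x_i-l_i,\;u_i-x_i\}\in[0,+\infty].$$

## 2 Algorithm

Progress is measured by means of the problem

$$\min f(x):=\tfrac12\|F(x)\|^2\quad\text{s.t.}\quad x\in[l,u]. \tag{3}$$

We abbreviate $r_k:=\|F(x^k)\|$. Two tools are needed before we can state the method.

The first is a truncated Gaussian elimination. Let $B\in\mathbb R^{m\times n}$, and let $B_{\mathcal{RC}}$ be a nonsingular square submatrix. The matrix

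$$W(B;\mathcal R,\mathcal C):=B-B_{\cdot\,\mathcal C}B_{\mathcal{RC}}^{-1}B_{\mathcal R\,\cdot}$$

vanishes in the rows $\mathcal R$ and in the columns $\mathcal C$. Its other entries form the Schur complement of $B_{\mathcal{RC}}$.

Given $\mathcal I\subseteq\{1,\dots,n\}$ and $M\ge2$, the procedure $\operatorname{Elim}(B,\mathcal I,M)$ starts from $\mathcal R=\mathcal C=\emptyset$. As long as there is an entry with $j\in\mathcal I$ and $|W(B;\mathcal R,\mathcal C)_{ij}|>1/M$, it picks one of largest modulus and adds $i$ to $\mathcal R$ and $j$ to $\mathcal C$. This multiplies $|\det B_{\mathcal{RC}}|$ by the modulus of that entry. The final pair therefore satisfies $\mathcal C\subseteq\mathcal I$ and

$$|\det B_{\mathcal{RC}}|\ge M^{-n},\qquad |W(B;\mathcal R,\mathcal C)_{ij}|\le 1/M\quad\text{for all } i \text{ and all } j\in\mathcal I. \tag{4}$$

The second tool is a sequence of trial values $M_\nu\ge2$, $\nu=0,1,\dots$. We call a number $M$ *recurrent* if the sequence contains arbitrarily long blocks of consecutive terms equal to $M$. The sequence is *admissible* if it has arbitrarily large recurrent values. An example is

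$$2;\quad 2,2,4,4;\quad 2,2,2,4,4,4,8,8,8;\quad\dots$$

The iterations are grouped into *cycles*. A cycle begins at $k=0$ and after every gradient step.

**Algorithm 2.1** *(Active Set-type Newton Method with Subsystem Selection)*

**(S.0)** *(Initialization)* Choose $x^0\in[l,u]$, $\beta,\gamma,\sigma\in(0,1)$, $s,c>0$ and an admissible sequence $\{M_\nu\}$. Put $\Delta(r):=c\,r(1+|\ln r|)$, $k:=0$ and $\nu:=0$.

**(S.1)** *(Termination)* Stop if $x^k$ is stationary for (3).

**(S.2)** *(Active Set and Subsystem)* If no cycle begins at $k$, keep $M,\theta,\mathcal A,\mathcal I,b_{\mathcal A},\mathcal R,\mathcal C$ unchanged. Otherwise put $M:=M_\nu$, and let $\theta$ be the smallest number in $\{1,M,\dots,M^n\}$ for which the interval $(\theta r_k,M\theta r_k]$ contains none of $g_1(x^k),\dots,g_n(x^k)$. Set

$$\mathcal A:=\{i\mid g_i(x^k)\le\theta r_k\},\qquad \mathcal I:=\{1,\dots,n\}\setminus\mathcal A,\qquad(\mathcal R,\mathcal C):=\operatorname{Elim}(F'(x^k),\mathcal I,M).$$

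For $i\in\mathcal A$, let $b_i\in\{l_i,u_i\}$ be a bound closest to $x_i^k$.

**(S.3)** *(Newton Direction)* If $|\det F'(x^k)_{\mathcal{RC}}|<M^{-n}$, go to (S.5). Otherwise put $d^k_{\mathcal A}:=b_{\mathcal A}-x^k_{\mathcal A}$ and $d^k_{\mathcal I\setminus\mathcal C}:=0$, and compute $d^k_{\mathcal C}$ from

$$F'(x^k)_{\mathcal{RC}}\,d^k_{\mathcal C}=-F(x^k)_{\mathcal R}-F'(x^k)_{\mathcal{RA}}\,d^k_{\mathcal A}. \tag{5}$$

**(S.4)** *(Newton Step)* Check the conditions

$$\|d^k\|\le\min\{(1-\gamma)M\theta r_k,\ \Delta(r_k)\}, \tag{6}$$

$$\|F(x^k+d^k)\|\le\gamma r_k \tag{7}$$

in this order, and go to (S.5) as soon as one of them fails. If both hold, put $x^{k+1}:=x^k+d^k$ and go to (S.6).

**(S.5)** *(Gradient Step)* With $x^k(t):=[x^k-t\nabla f(x^k)]_+$, let $t_k$ be the largest $t\in\{s,s\beta,s\beta^2,\dots\}$ such that

$$f(x^k(t))\le f(x^k)-\sigma\nabla f(x^k)^T(x^k-x^k(t)). \tag{8}$$

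Put $x^{k+1}:=x^k(t_k)$ and increase $\nu$ by one.

**(S.6)** *(Update)* Increase $k$ by one and return to (S.1).

We comment on the individual steps. Solutions of (1) are stationary for (3), so $r_k>0$ whenever (S.2) is reached. The number $\theta$ exists because $n$ numbers cannot meet all of $n+1$ disjoint intervals. At the beginning of a cycle, the variables in $\mathcal A$ are within $\theta r_k$ of a bound, while all others are more than $M\theta r_k$ away from their bounds. For large $M$, the free variables thus have enough room to compensate for moving the variables in $\mathcal A$ onto the boundary.

The system (5) has dimension at most $\min\{m,|\mathcal I|\}$. In the first iteration of a cycle, the procedure Elim already supplies the triangular factors of its matrix. Every iteration therefore needs just one Gaussian elimination, which also yields the determinant in (S.3).

The first bound in (6) will guarantee feasibility. The second one limits the step length independently of $M$. A cycle consists of Newton steps, possibly none, and is *completed* by one gradient step. We call $M$ the *parameter* of the cycle. After the first iteration of a cycle, we have $x^k_{\mathcal A}=b_{\mathcal A}$ and hence $d^k_{\mathcal A}=0$.

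Finally, $M$ has to exceed an unknown threshold, but a larger $M$ is useful only closer to the solution. This is why an admissible sequence keeps returning to its earlier values.

## 3 Convergence

We begin with feasibility. The following lemma also shows that $F$ is never evaluated outside the box.

**Lemma 3.1** *All iterates belong to $[l,u]$. If iteration $k$ lies in a cycle beginning at $j$, and $d^k$ exists and satisfies (6), then $y:=x^k+d^k$ belongs to $[l,u]$, and*

$$y_{\mathcal A}=b_{\mathcal A},\qquad g_i(y)\ge g_i(x^j)-M\theta r_j>0\quad(i\in\mathcal I). \tag{9}$$

**Proof.** The point $x^j$ is feasible, being either $x^0$ or a projection onto the box. The iterations $j,\dots,k-1$ are Newton steps, so (6) and (7) give

$$\|y-x^j\|\le(1-\gamma)M\theta r_j\sum_{\ell=0}^{k-j}\gamma^\ell\le M\theta r_j .$$

By the choice of $\theta$, we have $g_i(x^j)>M\theta r_j$ for $i\in\mathcal I$. The equation $y_{\mathcal A}=b_{\mathcal A}$ follows from (S.3). $\square$

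For global convergence we use the following result [6, Proposition 2.3.3]. For a continuously differentiable function on a closed convex set, the stepsize rule in (S.5) is well defined, and every accumulation point of the projected gradient method with this rule is stationary. The next proof is the argument of [13, Theorem 3.2].

**Theorem 3.2** *Algorithm 2.1 is well defined, $\{r_k\}$ is nonincreasing, and every accumulation point of $\{x^k\}$ is stationary for (3).*

**Proof.** All steps can be carried out, and (7) and (8) imply $r_{k+1}\le r_k$. If there are infinitely many Newton steps, then $r_k\to0$, and every accumulation point solves (1). Otherwise a tail of the sequence is generated by the projected gradient method, and the quoted result applies. $\square$

The local analysis rests on the following condition.

**Assumption 3.3** *The point $x^*\in S$ satisfies (2) for some $\kappa>0$ and $\alpha\in(0,1]$. If $\alpha<1$, then, in addition, $F'$ is Hölder continuous near $x^*$ with an exponent $p\in(0,1]$ such that $\alpha(1+p)>1$.*

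A regular solution in the sense of [13] has a nonsingular Jacobian, so it satisfies Assumption 3.3 with $\alpha=1$. Two examples on the box $\mathbb R\times[0,\infty)^2$, both with $x^*=0$, show what else is covered.

For $F(x)=x_2+x_3-x_1^2$, a solution is reached from any feasible $x$ by changing $x_2$ and $x_3$ by a total amount of $|F(x)|$. Thus (2) holds with $\alpha=\kappa=1$. The points $(0,t,-t)$, $t\ne0$, are infeasible zeros of $F$, so the condition used for the projected method in [14, 11] fails. Moreover, on the face that is active at $x^*$ we have $F(x)=-x_1^2$, which admits no Lipschitzian error bound.

For $F(x)=(x_2+x_3-x_1^2,\ x_1x_2)^T$, we have $S=\{(t,0,t^2)\mid t\in\mathbb R\}$. Feasible points satisfy $\operatorname{dist}(x,S)\le2x_2+|F_1(x)|$ and $x_2^3\le F_2(x)^2+|F_1(x)|x_2^2$. Hence Assumption 3.3 holds with $\alpha=2/3$ and $p=1$. The points $(t,t^2,0)$ rule out any larger $\alpha$.

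We now fix some notation for an arbitrary solution $x^*$. Put

$$J:=F'(x^*),\qquad L:=1+\|J\|,\qquad U(\rho):=\{x\in[l,u]\mid\|x-x^*\|\le\rho\}.$$

Choose $\rho_0>0$ such that $\|F'\|\le L$ and $\|F\|\le1$ on $U(\rho_0)$, and define

$$\omega(t):=\max\{\|F'(x)-F'(y)\|\mid x,y\in U(\rho_0),\ \|x-y\|\le t\}.$$

The function $\omega$ is nondecreasing, and $\omega(t)\to0$ as $t\to0$. If $F'$ is Hölder continuous near $x^*$ with exponent $p$, we take $\rho_0$ so small that $\omega(t)=O(t^p)$. For $x,y\in U(\rho)$ with $\rho\le\rho_0$, we have $\|F(y)-F(x)\|\le L\|y-x\|$ and

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\omega(\|y-x\|)\,\|y-x\|, \tag{10}$$

$$\|F(y)-F(x)-J(y-x)\|\le\omega(\rho)\,\|y-x\|. \tag{11}$$

By (6) and the nonexpansiveness of the projection, a step from $x^k\in U(\rho_0)$ in a cycle with parameter $M$ satisfies

$$\|x^{k+1}-x^k\|\le\begin{cases}M^{n+1}r_k&\text{for a Newton step,}\\ sLr_k&\text{for a gradient step.}\end{cases} \tag{12}$$

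Our first local result concerns the gradient steps. Some care is needed because $\nabla f$ need not be Lipschitzian.

**Lemma 3.4** *Under Assumption 3.3, there are $\rho_1\in(0,\rho_0]$, $c_1>0$ and $q\in(0,1)$ with the following properties:*

*(a) Every stationary point of (3) in $U(\rho_1)$ solves (1).*

*(b) Every gradient step from $x^k\in U(\rho_1)$ satisfies $\|x^{k+1}-x^k\|\le c_1r_k^{\alpha-1}(r_k-r_{k+1})$.*

*(c) If $\alpha=1$, every step from $x^k\in U(\rho_1)$ satisfies $r_{k+1}\le qr_k$.*

**Proof.** Enlarging $\kappa$, we may assume that $2\kappa^2\ge s$. Let $x$ be a feasible point near $x^*$ with $r:=\|F(x)\|>0$, and put $\varphi:=\kappa r^\alpha$. The quotient $\omega(\varphi+sLr)\varphi/r$ tends to zero with $r$. This is clear for $\alpha=1$, and for $\alpha<1$ the quotient is $O(r^{\alpha(1+p)-1})$. We can therefore choose $\rho_1$ such that, for $x\in U(\rho_1)$, the bound (2) holds, $\|x-x^*\|+\varphi+sLr\le\rho_0$, and

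$$\omega(\varphi+sLr)\,\varphi\le(1-\sigma)r/6. \tag{13}$$

Let $z$ be a point of $S$ nearest to $x$, so that $\|z-x\|\le\varphi$. By (10) and (13),

$$\nabla f(x)^T(z-x)=F(x)^TF'(x)(z-x)\le-r^2+r\,\omega(\varphi)\varphi\le-r^2/2.$$

Thus $x$ is not stationary, which proves (a).

For $t\in(0,s]$, put $h:=[x-t\nabla f(x)]_+-x$ and $D:=-\nabla f(x)^Th$. Then $\|h\|\le sLr$, and the variational inequality of the projection gives $D\ge\|h\|^2/t$. Furthermore, $h$ minimizes $\nabla f(x)^Tv+\|v\|^2/(2t)$ subject to $x+v\in[l,u]$. We compare it with $v=\lambda(z-x)$, where $\lambda:=tr^2/(2\varphi^2)\le1$, and obtain

$$D\ge\frac{\lambda r^2}2-\frac{\lambda^2\varphi^2}{2t}=\frac{tr^4}{8\varphi^2}. \tag{14}$$

Multiplying the two lower bounds for $D$ and taking square roots yields

$$r^2\|h\|\le3\varphi D. \tag{15}$$

From (10), (15) and (13), it follows that

$$f(x+h)-f(x)\le-D+r\,\omega(sLr)\|h\|+\frac{L^2}2\|h\|^2\le-\Big(1-\frac{1-\sigma}2-\frac{L^2t}2\Big)D .$$

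Hence (8) holds whenever $t\le(1-\sigma)/L^2$. A gradient step from $x=x^k$ therefore has

$$t_k\ge\underline t:=\min\{s,\ \beta(1-\sigma)/L^2\}.$$

Now take $t=t_k$. By (8) and (15),

$$r_k(r_k-r_{k+1})\ge f(x^k)-f(x^{k+1})\ge\sigma D\ge\frac{\sigma r_k^2\|h\|}{3\varphi},$$

which is (b) with $c_1=3\kappa/\sigma$. If $\alpha=1$, then (8) and (14) give $r_{k+1}^2\le(1-\sigma\underline t/(4\kappa^2))r_k^2$ for a gradient step. Together with (7), this proves (c). $\square$

Next we show that the iterates cannot escape once they are close to $x^*$. The telescoping argument is familiar from the analysis of descent methods under Łojasiewicz-type inequalities, cf. [2]. We put $\bar\alpha:=\alpha$ if $\alpha<1$, and $\bar\alpha:=1/2$ if $\alpha=1$.

**Proposition 3.5** *Under Assumption 3.3, there is a constant $c_2>0$ such that, for each $\rho\in(0,\rho_1]$, some $\rho'>0$ has the following property. If $x^j\in U(\rho')$ for an index $j$, then all subsequent iterates lie in $U(\rho)$, they converge to or stop at a solution $\bar x$, and*

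$$\|x^k-\bar x\|\le c_2r_k^{\bar\alpha}\qquad(k\ge j).$$

**Proof.** We claim that, for a suitable $c_2$, every step from $x^k\in U(\rho_1)$ satisfies

$$\|x^{k+1}-x^k\|\le c_2\,(r_k^{\bar\alpha}-r_{k+1}^{\bar\alpha}). \tag{16}$$

By concavity and $r_k\le1$, we have $r_k^{\bar\alpha}-r_{k+1}^{\bar\alpha}\ge\bar\alpha\,r_k^{\alpha-1}(r_k-r_{k+1})$. So Lemma 3.4 (b) gives (16) for gradient steps. A Newton step has length at most $\Delta(r_k)$ and satisfies $r_k^{\bar\alpha}-r_{k+1}^{\bar\alpha}\ge(1-\gamma^{\bar\alpha})r_k^{\bar\alpha}$. Since $\bar\alpha<1$, the quotient $\Delta(r)/r^{\bar\alpha}$ is bounded on $(0,1]$, and (16) follows in this case too.

Choose $\rho'$ with $\rho'+c_2(L\rho')^{\bar\alpha}\le\rho$. Summing (16), we see by induction that the iterates with $k\ge j$ remain in $U(\rho)$ and that the sum of the step lengths is finite. Their limit or last element $\bar x$ satisfies the asserted estimate. It is stationary by Theorem 3.2 or (S.1), and hence a solution by Lemma 3.4 (a). $\square$

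We turn to the Newton steps. The next lemma compares the residual at the trial point with the residual at an arbitrary nearby point $z$. It does not use an error bound.

**Lemma 3.6** *Let $x^*\in S$. There are constants $M_*\ge\max\{2,sL\}$ and $\Lambda\ge1$ such that, for each $M\ge M_*$, some $\rho_M\in(0,\rho_0]$ has the following property, where $K:=M^{n+1}$.*

*Let iteration $k$ belong to a cycle with parameter $M$ whose first iterate lies in $U(\rho_M)$. Let $x^k,z\in U(\rho)$ with $\rho\le\rho_M$. Then $d^k$ exists and satisfies (6), and*

$$\|F(x^k+d^k)\|\le\Lambda\Big(\|F(z)\|+\max_{i\in\mathcal A}|z_i-b_i|+\omega(KL\rho)\big(\|z-x^k\|+Kr_k\big)\Big). \tag{17}$$

**Proof.** Call a pair $(\mathcal R,\mathcal C)$ with $|\mathcal R|=|\mathcal C|$ *regular* if $J_{\mathcal{RC}}$ is nonsingular. There are finitely many pairs, so some $\eta\in(0,1]$ has the following property. For every regular pair, $|\det J_{\mathcal{RC}}|\ge2\eta$, and each nonzero entry of $W(J;\mathcal R,\mathcal C)$ has modulus at least $2\eta$. Let $\Gamma:=1+\max\|J_{\mathcal{RC}}^{-1}\|$, with the maximum taken over the regular pairs, and put

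$$a:=\sqrt n+\Gamma(1+L\sqrt n),\qquad M_*:=\max\Big\{2,\ sL,\ \frac1\eta,\ \frac a{1-\gamma}\Big\},\qquad\Lambda:=2L\sqrt n\,(1+L\Gamma).$$

Given $M\ge M_*$, choose $\rho_M\le\rho_0/(1+KL)$ so small that $Kr\le\Delta(r)$ for $0<r\le L\rho_M$, and that the following holds for all $x\in U(\rho_M)$:

(i) For every regular pair, $|\det F'(x)_{\mathcal{RC}}|\ge\eta$ and $\|F'(x)_{\mathcal{RC}}^{-1}\|\le\Gamma$, and all entries of $W(F'(x);\mathcal R,\mathcal C)-W(J;\mathcal R,\mathcal C)$ have modulus less than $\eta$.

(ii) For every other pair, $|\det F'(x)_{\mathcal{RC}}|<M^{-n}$.

Now let $(\mathcal R,\mathcal C)$ be the pair selected at the beginning of the cycle. It is regular by (4) and (ii). By (4) and (i), the entries of $W(J;\mathcal R,\mathcal C)$ in the columns $\mathcal I$ have modulus less than $1/M+\eta\le2\eta$. Consequently,

$$W(J;\mathcal R,\mathcal C)_{\cdot\,\mathcal I}=0. \tag{18}$$

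Since $\eta\ge M^{-n}$, property (i) shows that $d^k$ exists. We have $\|d^k_{\mathcal A}\|\le\sqrt n\,\theta r_k$ in the first iteration of the cycle, and $d^k_{\mathcal A}=0$ afterwards. Hence (5) gives $\|d^k_{\mathcal C}\|\le\Gamma(1+L\sqrt n)\theta r_k$, and so

$$\|d^k\|\le a\theta r_k\le(1-\gamma)M\theta r_k\le Kr_k\le\Delta(r_k).$$

This proves (6). The point $y:=x^k+d^k$ is feasible by Lemma 3.1, and it lies in $U(\rho_0)$ because $\|d^k\|\le KL\rho$.

It remains to prove (17). Define a linear map $P$ on $\mathbb R^m$ by

$$Pv:=v-J_{\cdot\,\mathcal C}J_{\mathcal{RC}}^{-1}v_{\mathcal R}.$$

Then $\|P\|\le1+L\Gamma$, and $PJ_{\cdot\,\mathcal I}=0$ by (18). The linearized residual $w:=F(x^k)+F'(x^k)d^k$ satisfies $w_{\mathcal R}=0$ by (S.3), so $Pw=w$. We write

$$w=F(z)+J(y-z)+e,\qquad e:=(F'(x^k)-J)d^k-\big(F(z)-F(x^k)-J(z-x^k)\big).$$

By (11), $\|e\|\le\omega(\rho)(Kr_k+\|z-x^k\|)$. Applying $P$ and using $y_{\mathcal A}=b_{\mathcal A}$, we find

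$$w=P\big(F(z)+J_{\cdot\,\mathcal A}(b_{\mathcal A}-z_{\mathcal A})+e\big).$$

Therefore

$$\|w\|\le(1+L\Gamma)\Big(\|F(z)\|+L\sqrt n\max_{i\in\mathcal A}|z_i-b_i|+\|e\|\Big).$$

Finally, (10) gives $\|F(y)\|\le\|w\|+\omega(KL\rho)Kr_k$. Since $KL\ge1$, these estimates imply (17). $\square$

The following counting argument is the central step of the analysis. It applies (17) to all failed Newton steps in a block of cycles with one and the same comparison point, namely the iterate at the end of the block.

**Lemma 3.7** *Let $x^*\in S$, $M\ge M_*$ and $q\in(0,1)$. There are $\hat\rho\in(0,\rho_M]$ and an integer $N_0$ with the following property. Suppose that the iterations $k_0,\dots,k_1-1$ form consecutive completed cycles, all with parameter $M$, and that*

$$x^k\in U(\hat\rho)\quad(k_0\le k\le k_1),\qquad r_{k+1}\le qr_k\quad(k_0\le k<k_1).$$

*Then the number of these cycles is at most $N_0$.*

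**Proof.** Put $K:=M^{n+1}$ and $H:=2K/(1-q)$. Choose $\hat\rho\le\rho_M$ such that $\Lambda H\,\omega(KL\hat\rho)\le\gamma/3$, and let $z:=x^{k_1}$. Since $K\ge sL$, it follows from (12) that $\|z-x^k\|\le Kr_k/(1-q)$. Hence

$$\|z-x^k\|+Kr_k\le Hr_k\qquad(k_0\le k<k_1). \tag{19}$$

Let $k$ be the last iteration of one of the cycles. By Lemma 3.6, $d^k$ exists and satisfies (6). As a gradient step is taken, (7) must fail. Thus (17) and (19) yield

$$\gamma r_k<\Lambda\Big(\|F(z)\|+\max_{i\in\mathcal A}|z_i-b_i|\Big)+\frac\gamma3r_k .$$

One of the two terms in parentheses must then exceed $\gamma r_k/(3\Lambda)$. On the other hand, both are at most $Hr_k$. Indeed, $\|F(z)\|\le r_k$, and $|z_i-b_i|\le\|z-x^k\|+\|d^k\|\le Hr_k$ for $i\in\mathcal A$. Consequently, one of the $2n+1$ numbers

$$\|F(z)\|,\qquad z_i-l_i,\qquad u_i-z_i\qquad(i=1,\dots,n),$$

say $\xi$, is finite and positive and satisfies

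$$\xi/H\le r_k\le3\Lambda\xi/\gamma. \tag{20}$$

This list of numbers does not depend on $k$. The residual decreases at least by the factor $q$ in each step, so a given $\xi$ satisfies (20) for at most $1+\ln(3\Lambda H/\gamma)/\ln(1/q)$ indices $k$. The assertion therefore holds for any integer

$$N_0\ge(2n+1)\Big(1+\frac{\ln(3\Lambda H/\gamma)}{\ln(1/q)}\Big).\qquad\square$$

We can now show that the subsystem changes only finitely often.

**Proposition 3.8** *Let $x^*$ satisfy Assumption 3.3 and be an accumulation point of an infinite sequence $\{x^k\}$ generated by Algorithm 2.1. Then $x^k\to x^*$, and only finitely many gradient steps are taken.*

**Proof.** By Proposition 3.5, the sequence converges, necessarily to $x^*$, and $e_k:=\|x^k-x^*\|$ satisfies $e_k=O(r_k^{\bar\alpha})$. Suppose that there are infinitely many gradient steps. Then every term of $\{M_\nu\}$ is the parameter of a completed cycle. Fix a recurrent value $M\ge M_*$ and put $K:=M^{n+1}$.

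*Case 1: $\alpha=1$.* For all large $k$, Lemma 3.4 (c) gives $r_{k+1}\le qr_k$, and $x^k$ lies in the set $U(\hat\rho)$ of Lemma 3.7. Since $M$ is recurrent, there are arbitrarily late blocks of $N_0+1$ consecutive cycles with parameter $M$. This contradicts Lemma 3.7.

*Case 2: $\alpha<1$.* There are infinitely many cycles with parameter $M$. If such a cycle begins at $j$, then $|x_i^*-b_i|\le e_j+M^nr_j$ for $i\in\mathcal A$. The right-hand side tends to zero, and there are only finitely many bounds. Hence $b_{\mathcal A}=x^*_{\mathcal A}$ in all sufficiently late cycles with parameter $M$.

Let $k$ be the last iteration of such a cycle, and apply Lemma 3.6 with $z=x^*$ and $\rho=e_k$. We find that $d^k$ exists, that it satisfies (6), and that

$$\|F(x^k+d^k)\|\le\Lambda\,\omega(KLe_k)(e_k+Kr_k)=O\big(r_k^{\alpha(1+p)}\big)=o(r_k).$$

So (7) holds if the cycle is late enough. This is a contradiction, because iteration $k$ is a gradient step. $\square$

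The Newton equation (5) involves only the components $F_{\mathcal R}$. Our last lemma shows that the test (7) transfers their fast decrease to the full residual.

**Lemma 3.9** *Let $x^*\in S$. Suppose that the iterations $k$ and $k+1$ are Newton steps in a cycle with parameter $M$, and that $x^k,x^{k+1},x^{k+2}\in U(\rho_0)$. Then, with $K:=M^{n+1}$,*

$$r_{k+1}\le\frac{(LM)^nK}{1-\gamma}\,\omega(Kr_k)\,r_k .$$

**Proof.** From (5), (10) and (12), we obtain $\|F(x^{k+1})_{\mathcal R}\|\le\omega(Kr_k)Kr_k$. Only the components $\mathcal C$ of $d^{k+1}$ can be nonzero, and $d^{k+1}\neq0$ by (7). In particular, $\mathcal C\ne\emptyset$.

The singular values of $F'(x^{k+1})_{\mathcal{RC}}$ are at most $L$, and their product is at least $M^{-n}$ by (S.3). The inverse of this matrix thus has norm at most $L^{n-1}M^n$. Using (7) and (5) at iteration $k+1$, we conclude that

$$(1-\gamma)r_{k+1}\le r_{k+1}-r_{k+2}\le L\|d^{k+1}\|\le(LM)^n\|F(x^{k+1})_{\mathcal R}\|.$$

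The assertion follows. $\square$

These results combine to give our main theorem.

**Theorem 3.10** *Let $x^*$ satisfy Assumption 3.3 and be an accumulation point of an infinite sequence $\{x^k\}$ generated by Algorithm 2.1. Then:*

*(a) The whole sequence converges to $x^*$.*

*(b) All but finitely many steps are Newton steps. In the last cycle, $\mathcal A=\{i\mid x_i^*\in\{l_i,u_i\}\}$, and $F'(x^*)_{\mathcal{RC}}$ is nonsingular.*

*(c) The convergence is Q-superlinear.*

*(d) If $F'$ is Hölder continuous near $x^*$ with exponent $p\in(0,1]$, then*

$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{1+p}).$$

*In particular, the convergence is Q-quadratic if $F'$ is locally Lipschitzian and (2) holds with some $\alpha\in(1/2,1]$.*

**Proof.** Proposition 3.8 gives (a) and the existence of a last cycle. Passing to the limit in (9), we obtain $x^*_{\mathcal A}=b_{\mathcal A}$ and $g_i(x^*)>0$ for $i\in\mathcal I$. Passing to the limit in the determinant test of (S.3), we obtain $|\det F'(x^*)_{\mathcal{RC}}|\ge M^{-n}$. This proves (b).

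Let $M$ be the parameter of the last cycle, $K:=M^{n+1}$ and $e_k:=\|x^k-x^*\|$. For large $k$, (12) and (7) give

$$\frac{r_k}L\le e_k\le\sum_{\ell\ge k}\|d^\ell\|\le\frac{K}{1-\gamma}\,r_k .$$

Together with Lemma 3.9, this yields $e_{k+1}=O(\omega(KLe_k)\,e_k)$, which implies (c) and (d). $\square$

Theorem 3.10 does not say when the fast phase begins. This matters for nonisolated solutions, because the limit depends on $x^0$ and its inactive components can be arbitrarily close to their bounds. For $\alpha=1$, the total delay is nevertheless bounded independently of $x^0$.

**Theorem 3.11** *For $x^*\in S$ and fixed parameters in (S.0), the following statements are equivalent:*

*(i) The error bound (2) holds with $\alpha=1$ and some $\kappa>0$.*

*(ii) There are $\rho>0$ and an integer $N$ such that, for every $x^0\in U(\rho)$, Algorithm 2.1 takes at most $N$ gradient steps and does not stop at a point outside $S$.*

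*If they hold, then $\rho$, $N$ and a constant $c_3$ can be chosen such that the following is true for every $x^0\in U(\rho)$:*

*(a) The iterates converge to or stop at a solution $\bar x$, and $\|x^k-\bar x\|\le c_3r_k$ for all $k$.*

*(b) The inequality $r_{k+1}\le c_3\,\omega(c_3r_k)\,r_k$ holds in all but at most $2N$ iterations.*

*(c) If $F'$ is Lipschitzian near $x^*$ and $\varepsilon\in(0,1/2]$, then an iterate with $r_k\le\varepsilon$ is reached after at most $2N+\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations.*

**Proof.** Assume (i). Take $q$ from Lemma 3.4 and a recurrent value $M\ge M_*$, and let $\hat\rho$ and $N_0$ be given by Lemma 3.7. Choose $\nu_0$ such that $M_\nu=M$ for $\nu_0\le\nu\le\nu_0+N_0$, and put $N:=\nu_0+N_0$. None of these quantities depends on $x^0$.

By Proposition 3.5, there is $\rho>0$ such that, for $x^0\in U(\rho)$, the iterates remain in $U(\min\{\hat\rho,\rho_1\})$ and converge to or stop at a solution $\bar x$. If more than $N$ gradient steps were taken, the $N_0+1$ cycles with the numbers $\nu_0,\dots,\nu_0+N_0$ would all be completed. Lemma 3.7 excludes this, so (ii) holds.

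Only the parameters $M_0,\dots,M_N$ are used. By (12), each step thus has length at most $\bar Kr_k$, where

$$\bar K:=\max\{sL,\ M_0^{n+1},\dots,M_N^{n+1}\}. \tag{21}$$

Hence $\|x^k-\bar x\|\le\bar Kr_k/(1-q)$, which proves (a).

Call an iteration exceptional if it is a gradient step or immediately precedes one. There are at most $2N$ exceptional iterations. Every other iteration $k$ is a Newton step that is followed either by another Newton step or by termination. In the first case Lemma 3.9 applies, and in the second case $r_{k+1}=0$. This proves (b).

If $F'$ is Lipschitzian near $x^*$, the inequality in (b) gives $r_{k+1}\le c_4r_k^2$ with a constant $c_4\ge1$. Decrease $\rho$ so that $c_4L\rho\le1/2$. The residual never increases, so $c_4r_k\le2^{-2^j}$ once $j$ nonexceptional iterations have been performed. This implies (c).

Conversely, assume (ii) and define $\bar K$ by (21). The sum of $r_k$ over the gradient steps is at most $Nr_0$. By (7), the sum over the Newton steps is at most $r_0/(1-\gamma)$. Put

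$$\kappa:=\bar K\Big(N+\frac1{1-\gamma}\Big),$$

and let $x^0\in U(\rho)$ be so close to $x^*$ that $\|x^0-x^*\|+\kappa r_0\le\rho_0$. By (12) and induction, all iterates lie in $U(\rho_0)$, and the sum of the step lengths is at most $\kappa r_0$.

Either the algorithm stops, which by (ii) happens at a solution, or it takes infinitely many Newton steps and therefore converges to a solution. In both cases $\operatorname{dist}(x^0,S)\le\kappa\|F(x^0)\|$, which is (i). $\square$

## 4 Concluding Remarks

For box constraints, the Lipschitzian constrained error bound is enough for superlinear convergence with one reduced linear system per iteration, and for quadratic convergence if $F'$ is locally Lipschitzian. Compared with the methods of [14, 8], which solve a quadratic or linear program in each step, the price is a bounded number of exceptional iterations.

The inequality $\alpha(1+p)>1$ in Assumption 3.3 cannot be relaxed to an equality for Algorithm 2.1. To see this, take $F(x)=|x|^{1+p}$ on $\mathbb R$, for which $\alpha=1/(1+p)$. For small $x^k>0$, a Newton step gives $x^{k+1}/x^k=p/(1+p)$, and a gradient step gives a quotient between this number and $1$. From a small positive starting point, the iterates thus converge to zero, but not superlinearly.

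The uniform bounds of Theorem 3.11 concern only $\alpha=1$; for $\alpha<1$, the order $1+p$ is an asymptotic statement about each individual sequence. Our constants depend on the dimension and on the smallest nonzero minors of $F'(x^*)$, and the neighbourhoods produced by the proofs can be very small. We have not tested the method numerically, and a good practical choice of $\{M_\nu\}$ remains to be found.
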